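\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\spa{span}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{{\bf u}}
\newcommand{\be}{{\bf e}}

\begin{document}

\title{Semi-definite lifts of faces of the copositive cone\\ with large zero supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bu$ be a finite collection of nonnegative $n$-vectors, and let $F_\bu$ be the face of the copositive cone consisting of the forms which vanish on them. Hildebrand gave a semi-definite description of $F_\bu$ when the supports of the vectors are the $n$ cyclic intervals of length $n-2$. We study how far this result extends. Suppose that the supports are the complements of the edges of a graph $G$ on $n \geq 9$ vertices. We show that $F_\bu$ has a semi-definite lift of size $O(n^2)$, unless $G$ is a disjoint union of at least five paths, at least three of which are single vertices. For each of these remaining graphs, no bound on the size of a lift holds for all $\bu$. If there are at least six paths, at least four of them single vertices, then some $F_\bu$ has no lift at all. We also show that the cyclic intervals cannot be shortened: for every $n \geq 44$ there is a collection whose supports are the $n$ cyclic intervals of length $n-3$ and whose face has no semi-definite lift.
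\end{abstract}

\section{Introduction}

Denote by ${\cal S}^n$ the space of real symmetric $n \times n$ matrices, and by ${\cal S}^n_+$ and ${\cal N}^n$ its cones of positive semi-definite and of entry-wise nonnegative matrices. The copositive cone ${\cal C}^n$ consists of those $A \in {\cal S}^n$ whose quadratic form is nonnegative on $\R^n_+$. A cone $F \subset {\cal S}^n$ has a (semi-definite) {\it lift of size $k$} if
\[ F = \{ A \,|\, \exists\, y:\ {\cal M}(A,y) \succeq 0 \} \]
for some linear map ${\cal M}$ with values in ${\cal S}^k$. For $n \leq 4$ we have ${\cal C}^n = {\cal S}^n_+ + {\cal N}^n$ \cite{Dia}, which gives a lift. Bodirsky, Kummer and Thom \cite{BKT} proved that ${\cal C}^n$ has no lift for $n \geq 5$.

Faces of ${\cal C}^n$ can be much simpler than the whole cone. A {\it zero} of $A \in {\cal C}^n$ is a vector $u \in \R^n_+ \setminus \{0\}$ with $u^TAu = 0$, and its {\it support} is the set $\{ i \,|\, u_i > 0 \}$. Every finite collection $\bu \subset \R^n_+$ defines a face
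\[ F_\bu = \{ A \in {\cal C}^n \,|\, u^TAu = 0\ \ \forall\, u \in \bu \}. \]
Hildebrand \cite[Theorem 4.8]{Hil} considered $n$ zeros whose supports are the circular shifts of $\{1,\dots,n-2\}$. He showed that, whatever the positive entries of the zeros, $F_\bu$ is given by one linear matrix inequality of size $n-3$ together with linear constraints. His proof reads the zeros as the coefficients of a periodic recurrence, and so uses the full cyclic pattern. Later work on such matrices has concerned extreme rays and dimensions of faces \cite{AHD,KT}. We ask whether the semi-definite description survives when the supports are rearranged, when some are omitted, or when they are shortened.

Let $G$ be a simple graph on $\{1,\dots,n\}$ with edge set $E$. A collection $\bu = \{u^e\}_{e \in E}$ is {\it of type $G$} if the support of each $u^e$ is the complement of $e$. Hildebrand's case is the cycle of length $n$. Let $t$ be the number of isolated vertices of $G$, and $c$ the number of its components, isolated vertices included. A {\it linear forest} is a disjoint union of paths, where a path may be a single vertex. For $n \geq 9$ we prove the following.
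\begin{itemize}
\item[(a)] Unless $G$ is a linear forest with $t \geq 3$ and $c \geq 5$, the face $F_\bu$ has a lift of size $O(n^2)$ for every $\bu$ of type $G$ (Theorem \ref{thm:upper}).
\item[(b)] If $G$ is a linear forest with $t \geq 3$ and $c \geq 5$, then for every $k$ there is a collection of type $G$ whose face has no lift of size $k$ (Theorem \ref{thm:lower}).
\item[(c)] If $G$ is a linear forest with $t \geq 4$ and $c \geq 6$, then there is a collection of type $G$ whose face has no lift of any size (Theorem \ref{thm:lower}).
\end{itemize}
Thus for each graph the worst-case size is either at most quadratic or unbounded, and we know which. For $n \geq 9$ a small lift persists if any four of Hildebrand's zeros are omitted, or any set of pairwise non-consecutive ones. If five consecutive zeros are omitted there is no bound, and if six are omitted there may be no lift. Unlike his description, our lifts use auxiliary variables.

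Shortening the supports has a more drastic effect. For every $n \geq 44$ we construct $n$ zeros, supported on the circular shifts of $\{1,\dots,n-3\}$, whose face has no lift (Theorem \ref{thm:short}).

A copositive matrix with a zero of support size $n-2$ has at most two negative eigenvalues. This alone does not explain (a), since testing copositivity of matrices with two negative eigenvalues is co-NP-complete \cite{NP}. We show that in the non-degenerate case the zeros are cyclically ordered, and that copositivity can fail only between neighbouring zeros. This reduces the problem to order 4.

The lower bounds build on the approach of Scheiderer \cite{Sch}, in the form given by Fawzi \cite{Faw}, and on the use of Hahn series in \cite{BKT}. The proof in \cite{BKT} uses all diagonal scalings of the Horn matrix. Our faces contain fewer scalings, and these only in the limit, so we prove a stronger obstruction in Section \ref{sec:obstruction}. Our certificate of copositivity, Lemma \ref{lem:loop}, is a matrix version of a standard argument in anti-de Sitter and pseudo-hyperbolic geometry, cf.\ \cite{Mess,DGK}. Three general lemmas are deferred to the appendix.

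\subsection{Notation}

The basis vectors are $\be_i$, and $E_{ij} = \be_i\be_j^T + \be_j\be_i^T$. We write $x_I$ for a subvector, $x \circ y$ for the entry-wise product, and $M^+$ for the Moore--Penrose inverse. When $A$ is fixed we put $\langle x,y \rangle = x^TAy$ and $Q(x) = \langle x,x \rangle$. A vector is {\it negative} for $A$ if $Q(x) < 0$, and a two-dimensional subspace is a {\it negative plane} if $Q$ is negative definite on it. The relation $x \geq 0$ is meant entry-wise. A {\it positive combination} has all coefficients strictly positive.

\section{Location of the negative vectors} \label{sec:location}

The goal of this section is Lemma \ref{lem:gap}, which tells where copositivity can fail. Here and in the next section $\bu$ is of type $G$, the graph has $m \geq 3$ edges, and $T$ is its set of isolated vertices.

Let ${\cal L}_\bu$ be the cone of all $A \in {\cal S}^n$ such that for every $e \in E$
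\begin{equation} \label{local}
Q(u^e) = 0, \qquad Au^e \geq 0, \qquad Q(x) \geq 0 \ \mbox{ whenever } x_e = 0.
\end{equation}
The first and second order optimality conditions at $u^e$ give $F_\bu \subset {\cal L}_\bu$. For $A \in {\cal L}_\bu$ the vector $Au^e$ vanishes outside $e$, so $\langle u^e,x \rangle$ depends only on $x_e$. We call $A \in {\cal L}_\bu$ {\it strict} if the support of $Au^e$ equals $e$ for all $e$. In this case $\langle u^e,u^f \rangle > 0$ for $e \neq f$.

\begin{lemma} \label{lem:nonstrict}
If $A \in F_\bu$ is not strict, then $A \in {\cal S}^n_+ + {\cal N}^n$.
\end{lemma}

\begin{proof}
Let $e = \{a,b\}$ and $(Au^e)_a = 0$. If $x_b = 0$ and $x_a \geq 0$, then $\varepsilon^2Q(x) = Q(u^e + \varepsilon x) \geq 0$ for small $\varepsilon > 0$. Hence $Q \geq 0$ on the hyperplane $x_b = 0$, and $Q$ is convex on $x_b = 1$. It attains its minimum on $\{x \geq 0,\ x_b = 1\}$ \cite{FW}, and this minimum is nonnegative. If $\lambda \geq 0$ is the vector of Lagrange multipliers, then $Q(x) - x_b\lambda^Tx$ is nonnegative on $x_b = 1$, and hence everywhere.
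\end{proof}

An orientation of the edge $e$ makes $x_e$ an ordered pair. We then set $[x,y]_e = \det(x_e,y_e)$.

\begin{lemma} \label{lem:orient}
The edges can be oriented such that for every strict $A$, all $e \neq f$, and all $x$ with $Q(x) \leq 0$, $\langle u^e,x \rangle > 0$ and $\langle u^f,x \rangle > 0$, we have
\begin{equation} \label{orient}
[u^f,x]_e \cdot [x,u^e]_f > 0.
\end{equation}
\end{lemma}

\begin{proof}
Fix a strict $A$, and write $x = \xi u^e + \eta u^f + z$ with $\langle z,u^e \rangle = \langle z,u^f \rangle = 0$. Then $\xi,\eta > 0$, and $Q(z) = Q(x) - 2\xi\eta\langle u^e,u^f \rangle < 0$. Hence $u^f - u^e$ and $z$ span a negative plane. We may take $x = u^g$ for a third edge $g$, so by \eqref{local} the matrix $A$ has exactly two negative eigenvalues.

By \eqref{local}, each map $x \mapsto x_e$ is bijective on each negative plane. The set of these planes is connected by Lemma \ref{lem:planes}. We may therefore orient the edges such that on every negative plane all these maps induce the same orientation. Now \eqref{orient} follows from
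\[ [u^f - u^e,z]_e = [u^f,x]_e, \qquad [u^f - u^e,z]_f = [x,u^e]_f. \]
Finally, \eqref{orient} with $x = u^g$ shows that $\bu$ determines the orientations up to simultaneous reversal. This reversal does not affect \eqref{orient}, so one choice serves all strict $A$.
\end{proof}

Assume from now on that a strict matrix exists, and fix such orientations. For $x,y$ in the half-space $\langle u^e,\cdot \rangle > 0$ write $x \prec_e y$ if $[x,y]_e > 0$. This is the angular order in an open half-plane. In particular it is transitive, and $x \prec_e y \prec_e z$ implies that $y_e$ is a positive combination of $x_e$ and $z_e$. For $x$ as in Lemma \ref{lem:orient}, the vectors $x$ and $u^f$ are comparable, and
\begin{equation} \label{swap}
u^f \prec_e x \quad \Longleftrightarrow \quad x \prec_f u^e.
\end{equation}
Number the edges $e_1,\dots,e_m$ such that $u^2 \prec_1 \dots \prec_1 u^m$. Here $e_j$ is abbreviated to $j$, and indices are taken modulo $m$. Write the oriented edges as $e_j = (b_j,a_j)$.

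\begin{lemma} \label{lem:cyclic}
We have $u^{j+1} \prec_j u^{j+2} \prec_j \dots \prec_j u^{j-1}$ for every $j$. The only possible coincidences among the endpoints of the edges are $a_j = b_{j+1}$.
\end{lemma}

\begin{proof}
By \eqref{swap}, the relation $u^j \prec_i u^k$ is invariant under cyclic permutations of $(i,j,k)$. It thus suffices to prove it for $1 < i < j < k \leq m$. From $u^i \prec_1 u^j \prec_1 u^k$ we get $u^k \prec_j u^1 \prec_j u^i$. Hence $u^k \prec_j u^i$, as required.

If $a_j \in e_k$ with $k \neq j$, then $u^k_{a_j} = 0$. So $u^k$ is first in the order $\prec_j$, and $k = j+1$. Likewise $b_j \in e_k$ forces $k = j-1$. Since $m \geq 3$, the second claim follows.
\end{proof}

We call $j$ a {\it gap} if $a_j \neq b_{j+1}$. If there are no gaps, then the edges form a cycle. Otherwise $G$ is a linear forest, with one gap for each path that is not a single vertex. For a gap $j$ put $T_j = T \cup \{a_j,b_{j+1}\}$ and
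\[ K_j = \{ x \in \R^n \,|\, x_{T_j} \geq 0,\ \ [x,u^{j+1}]_j \geq 0,\ \ [u^j,x]_{j+1} \geq 0 \}. \]
The edges $e_j,e_{j+1}$ are disjoint. Hence the $t+4$ functionals defining $K_j$ are linearly independent, and $x_{e_j},x_{e_{j+1}} \geq 0$ on $K_j$. Note that $K_j$ does not depend on $A$.

\begin{lemma} \label{lem:gap}
Let $A$ be strict and $Q(x) < 0$. Then $x \geq 0$ if and only if $x \in K_j$ for some gap $j$. In this case $x_i > 0$ for all $i \notin T_j$.
\end{lemma}

\begin{proof}
By \eqref{local} we have $x_e \neq 0$ for all $e$. Therefore $x_e \geq 0$ implies $\langle u^e,x \rangle > 0$.

Let $x \geq 0$. We claim that $x \prec_j u^{j+1}$ for some $j$. Suppose instead that $u^{j+1} \prec_j x$ for all $j$. By \eqref{swap} we have $u^2 \prec_1 x \prec_1 u^m$, and hence $u^k \prec_1 x \prec_1 u^{k+1}$ for some $2 \leq k < m$. Again by \eqref{swap},
\[ u^{k+1} \prec_k x \prec_k u^1, \qquad u^1 \prec_{k+1} x \prec_{k+1} u^k. \]
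So $x$ agrees with $\alpha u^1 + \beta u^{k+1}$ on $e_k$ and with $\alpha'u^1 + \beta'u^k$ on $e_{k+1}$, all coefficients being positive. By symmetry let $\alpha \leq \alpha'$. The vector $y = x - \alpha u^1$ is negative, and $\langle u^{k+1},y \rangle > 0$. Then $y - \beta u^{k+1}$ is negative too. But it vanishes on $e_k$, contradicting \eqref{local}.

Thus $[x,u^{j+1}]_j > 0$ for some $j$. Since $x \geq 0$, this forces $u^{j+1}_{a_j} > 0$, so $j$ is a gap. By \eqref{swap} we get $x \in K_j$.

Conversely, let $x \in K_j$. Lemma \ref{lem:orient} shows that $x \prec_j u^{j+1}$ and $u^j \prec_{j+1} x$. In particular $x_{b_j} > 0$ and $x_{a_{j+1}} > 0$. Let $k \neq j,j+1$. As $x \prec_j u^{j+1} \prec_j u^k$, there are $\alpha,\beta > 0$ such that $\alpha x + \beta u^k - u^{j+1}$ vanishes on $e_j$. By \eqref{local},
\[ \alpha^2Q(x) + 2\alpha\beta\langle x,u^k \rangle - 2\alpha\langle x,u^{j+1} \rangle - 2\beta\langle u^k,u^{j+1} \rangle \geq 0, \]
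whence $\langle x,u^k \rangle > 0$. We may now apply \eqref{swap} to $x \prec_j u^k$ and to $u^k \prec_{j+1} x$, and obtain $u^j \prec_k x \prec_k u^{j+1}$. So $x_{e_k}$ is a positive combination of two independent vectors in $\R^2_+$, and both of its entries are positive.
\end{proof}

\section{Faces with small lifts}

We now reduce copositivity on ${\cal L}_\bu$ to conditions of order 4. Call a cone {\it elementary} if it is linearly isomorphic to $\R^k_+ \times \R^l$ with $k \leq 4$. We keep the setting of the previous section.

\begin{lemma} \label{lem:two}
Let $A$ be strict and let $j$ be a gap. Then $Q \geq 0$ on $K_j$ if and only if $Q \geq 0$ on the cones $\{ x \in K_j \,|\, x_i = x_l = 0 \}$ for all distinct $i,l \in T_j$. For $t \leq 2$ these cones are elementary.
\end{lemma}

\begin{proof}
Let $x \in K_j$, and consider the polygon $K_j \cap (x + \spa\{u^j,u^{j+1}\})$. The two determinants in the definition of $K_j$ are constant on this affine plane, so the polygon is cut out by the coordinates in $T_j$ alone. Its points have the form $\xi u^j + \eta u^{j+1} + z$, where $z$ is fixed and $\langle z,u^j \rangle = \langle z,u^{j+1} \rangle = 0$. We have $\xi,\eta \geq 0$, because $\langle u^j,\cdot \rangle$ and $\langle u^{j+1},\cdot \rangle$ are nonnegative on $K_j$.

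On the polygon $Q = Q(z) + 2\xi\eta\langle u^j,u^{j+1} \rangle$. The product $\xi\eta$ is monotone and quasi-concave on $\R^2_+$, so $Q$ is minimal at a vertex. There two coordinates in $T_j$ vanish. The last claim holds because $t+2$ independent inequalities remain.
\end{proof}

The next lemma is an analogue of the fact that five points determine a conic.

\begin{lemma} \label{lem:five}
Let $m \geq 5$, and let $A,A_0$ be strict. Then there is $\theta > 0$ such that $Au^e = \theta A_0u^e$ for all $e \in E$.
\end{lemma}

\begin{proof}
For $i \neq j$ put $R_{ij} = R_{ji} = (u^i)^TAu^j/(u^i)^TA_0u^j$, and let $\sigma_i$ be the sign of $[A_0u^i,Au^i]_i$. If $u^j \prec_i u^k$, then $R_{ik} - R_{ij}$ has sign $\sigma_i$, by the multiplicativity of $2 \times 2$ determinants. For $i < j < k$ the three summands in
\[ (R_{ik} - R_{ij}) + (R_{ji} - R_{jk}) + (R_{kj} - R_{ki}) = 0 \]
therefore have the signs $\sigma_i,\sigma_j,\sigma_k$. Among five signs, three are nonnegative or three are nonpositive, and these three must vanish. Combining two of them with any other index shows that all $\sigma_i$ vanish. Thus $Au^i = \theta_iA_0u^i$, and $\theta_i = R_{ij} = \theta_j$.
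\end{proof}

\begin{lemma} \label{lem:path}
Let $G$ consist of three isolated vertices and a path with $m \geq 5$ edges, and let $F_\bu$ contain a strict matrix $A_0$. Then there are $O(n)$ elementary cones such that a strict matrix is copositive if and only if its form is nonnegative on all of them.
\end{lemma}

\begin{proof}
The supports of the vectors $A_0u^e$ are the edges of a path, so these vectors are independent. Hence $L = \spa\bu$ has codimension 4. For an index set $I$ let $\R^I$ be the corresponding coordinate subspace, and put $L_I = L \cap \R^I$ and
\[ C_I = \{ x \in \R^I \,|\, x \geq 0,\ \ x^TA_0z = 0\ \ \forall\, z \in L_I \}. \]
Let $j$ be the only gap. Call $I$ {\it admissible} if its complement lies in $T_j$ and $A_0$ is positive definite on $L_I$. There are at most 32 admissible sets. For each of them $\spa C_I$ meets $L$ only in $0$. So $C_I$ is a pointed cone of dimension at most 4 with at most $n$ facets. As in \cite{AB} we triangulate it, which gives $O(n)$ elementary cones in $\R^n_+$.

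Let $A$ be strict, and let $x \geq 0$ be negative for $A$. We have to find a negative vector in an admissible $C_I$. The form $Q_0$ of $A_0$ is nonnegative on the polyhedron $(x + L) \cap \R^n_+$, and hence attains its minimum there \cite{FW}. Choose a minimizer $x^*$ with minimal support $I$. By Lemma \ref{lem:five} the form $Q - \theta Q_0$ is constant on $x + L$, so $Q(x^*) < 0$. By Lemma \ref{lem:gap} the complement of $I$ lies in $T_j$.

Optimality gives $x^* \in C_I$ and $Q_0 \geq 0$ on $L_I$. If $Q_0(z) = 0$ for some non-zero $z \in L_I$, then $Q_0$ is constant on the line $x^* + \R z$, which contains a minimizer with smaller support. Thus $I$ is admissible.
\end{proof}

\begin{theorem} \label{thm:upper}
Let $G$ be a graph on $n \geq 9$ vertices which is not a linear forest with $t \geq 3$ and $c \geq 5$. Then for every $\bu$ of type $G$ the face $F_\bu$ has a lift of size $O(n^2)$, with an absolute implied constant.
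\end{theorem}

\begin{proof}
The assumptions imply $m \geq 3$. If $F_\bu$ contains no strict matrix, then by Lemma \ref{lem:nonstrict} it is the section of ${\cal S}^n_+ + {\cal N}^n$ by the equations $Q(u^e) = 0$, and we are done.

Let $A_0 \in F_\bu$ be strict. By Lemma \ref{lem:cyclic} we have $m \leq n$, and one of the following holds: there are no gaps; $t \leq 2$; or $G$ consists of three isolated vertices and a path with $n - 4 \geq 5$ edges. In each case there are $O(n)$ elementary cones such that a strict matrix is copositive if and only if its form is nonnegative on them. In the first case no cones are needed, by Lemma \ref{lem:gap}. In the second we use Lemmas \ref{lem:gap} and \ref{lem:two}, and in the third Lemma \ref{lem:path}.

Let $F'$ be the set of $A \in {\cal L}_\bu$ whose form is nonnegative on these cones. The closed convex cones $F'$ and $F_\bu$ have the same strict elements, among them $A_0$. For $A \in {\cal L}_\bu$ and $\varepsilon > 0$ the matrix $A + \varepsilon A_0$ is strict. Hence $F' = F_\bu$. By \eqref{local} and Lemma \ref{lem:elementary}, this cone has a lift of size $O(n^2)$.
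\end{proof}

\section{An obstruction to lifts} \label{sec:obstruction}

This section provides the criterion used in all our lower bounds. It concerns the polynomial
\[ P(s,p,q,r) = \bigl(s - (1-r)(p+q)\bigr)^2 + 4pqr(2-r). \]
This is the value of the Horn form $(x_1 - x_2 + x_3 + x_4 - x_5)^2 + 4x_2x_4 + 4x_3x_5 - 4x_3x_4$ at the point $(s,p,rp,rq,q)$ of the quadric $x_2x_4 = x_3x_5$.

A {\it Puiseux polynomial} is a finite real linear combination of monomials with rational exponents, regarded as a function of positive variables. The Horn form is known not to be a sum of squares of such functions, see \cite[Example 3.4]{BKT}. We need this to remain true on the quadric.

\begin{lemma} \label{lem:notsos}
$P$ is not a sum of squares of Puiseux polynomials.
\end{lemma}

\begin{proof}
Suppose $P = \sum_k g_k^2$. Terms of extreme degree cannot cancel in a sum of squares. So each $g_k$ is homogeneous of degree 1 in $(s,p,q)$, with nonnegative exponents. We may thus write
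\[ g_k = f_k(r)\bigl(s - (1-r)(p+q)\bigr) + h_k, \]
where all exponents of $s$ in $h_k$ lie in $[0,1)$. Then
\begin{equation} \label{surface}
\sum_k h_k^2 = 4pqr(2-r) \qquad \mbox{for } s = (1-r)(p+q),\ \ 0 < r < 1.
\end{equation}

Suppose that the least exponent $\alpha$ of $p$ in some $h_k$ is below $\frac12$. Let $\sum_\sigma s^\sigma q^{1-\alpha-\sigma}\varphi_\sigma(r)$ be the coefficient of $p^\alpha$. Putting $q = 1$ and letting $p \to 0$ in \eqref{surface}, we get $\sum_\sigma (1-r)^\sigma\varphi_\sigma(r) = 0$ on $(0,1)$. But the $\varphi_\sigma$ are analytic at $r = 1$, and the $\sigma$ are distinct modulo 1. So the non-zero summands vanish at $r = 1$ to distinct orders, a contradiction.

The same argument applies to $q$. By homogeneity $h_k = \sqrt{pq}\,\psi_k(r)$, and $\sum_k \psi_k^2 = 4r(2-r)$ on $(0,1)$. Both sides are analytic for $r > 0$, and the right-hand side is negative at $r = 3$. This is impossible.
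\end{proof}

Let $D$ be the set of positive vectors $(s,p,q,r)$ with $p > q$.

\begin{lemma} \label{lem:obstruction}
Let $\bu(\mu)$, $A(\mu,d)$, $x(\mu,d')$ be semi-algebraic families of collections, matrices and vectors. Suppose that for all fixed $d \in D$ and $d' \in \R^4_{>0}$ we have $A(\mu,d) \in F_{\bu(\mu)}$ and $x(\mu,d') \geq 0$ when $\mu > 0$ is small enough, and that
\[ \lim_{\mu \to 0}\ x(\mu,d')^TA(\mu,d)\,x(\mu,d') = P(d \circ d'). \]
Then there is no $k$ such that $F_{\bu(\mu)}$ has a lift of size $k$ for all small $\mu > 0$.
\end{lemma}

\begin{proof}
Otherwise Lemma \ref{lem:factor} yields semi-algebraic matrix-valued functions $\alpha,\beta$, which we extend by zero where they are undefined, such that
\begin{equation} \label{limit}
\lim_{\mu \to 0} \|\alpha(\mu,d)\beta(\mu,d')\|^2 = P(d \circ d') \qquad \forall\, d \in D,\ d' \in \R^4_{>0}.
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm.

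Let $R$ be the field of real Hahn series in $\epsilon_0,\dots,\epsilon_4$, with exponents in the lexicographically ordered group $\mathbb Q^5$. Let $R_0$ be the subfield of series not involving $\epsilon_0$. Both fields are real closed, and $\epsilon_0$ is smaller than every positive element of $R_0$. By the Tarski principle \cite{BCR}, semi-algebraic functions extend to these fields, and \eqref{limit} holds over $R_0$.

For $\delta \in \R^4_{>0}$ put $d_\delta = (\delta_i/\epsilon_i)_{i=1}^4$ and $d' = (\epsilon_i)_{i=1}^4$. Since $\epsilon_2/\epsilon_3$ is infinitesimal, $d_\delta$ satisfies the inequalities defining $D$. It follows that $\|\alpha(\epsilon_0,d_\delta)\beta(\epsilon_0,d')\|^2 - P(\delta)$ is infinitesimal. In particular, the entries of this matrix product are bounded by real numbers, and their constant terms $g_{ij}(\delta)$ satisfy $\sum_{i,j} g_{ij}(\delta)^2 = P(\delta)$.

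The substitution $\epsilon_i \mapsto \epsilon_i/\delta_i$, $1 \leq i \leq 4$, is an automorphism of the ordered field $R$ which fixes $\R$ and $\epsilon_0$. It therefore commutes with $\alpha$. So $\alpha(\epsilon_0,d_\delta)$ arises from $\alpha(\epsilon_0,d_{(1,1,1,1)})$ by multiplying each coefficient by a monomial in $\delta$. The constant term of a product of two Hahn series is a finite sum of products of coefficients. Hence the $g_{ij}$ are Puiseux polynomials in $\delta$, contradicting Lemma \ref{lem:notsos}.
\end{proof}

\section{Faces without small lifts}

In this section we construct families to which Lemma \ref{lem:obstruction} applies. It is easier to specify the inverses of the matrices than the matrices themselves.

Let $M \in {\cal S}^N$ have range $Y$ and exactly two negative eigenvalues. Let $\gamma$ be a closed curve in $(Y \cap \R^N_+) \setminus \{0\}$ with $\gamma^TM\gamma \leq 0$. If $w^1,w^2$ span a negative plane of $M$, then $M$ is positive semi-definite on the $M$-orthogonal complement of this plane. A point of $\gamma$ in this complement would lie in $\ker M$, which is impossible. So the plane curve $(\gamma^TMw^1,\gamma^TMw^2)$ avoids the origin.

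\begin{definition}
The curve $\gamma$ is an {\it essential loop} for $M$ if this plane curve has non-zero winding number. By Lemma \ref{lem:planes} the choice of $w^1,w^2$ does not matter.
\end{definition}

\begin{lemma} \label{lem:loop}
If $M$ has an essential loop, then $M^+$ is copositive.
\end{lemma}

\begin{proof}
Suppose $x \geq 0$ and $x^TM^+x < 0$. Then $w^1 = M^+x$ is negative for $M$, and so lies in a negative plane. But $\gamma^TMw^1 = \gamma^Tx \geq 0$, so the winding number is zero.
\end{proof}

The next lemma starts from a loop containing a segment on which the form vanishes. We break this segment by a new vertex, and $P$ appears in the limit.

\begin{lemma} \label{lem:main}
Let $M \in {\cal S}^N$, vectors $v^a,v^b \in \R^N$ and a collection $\bu \subset \R^N_+$ depend continuously and semi-algebraically on $\mu \in [0,\mu_0]$. Let $M$ have constant range $Y$ and exactly two negative eigenvalues. Fix indices $a \neq b$, vectors $\eta^a,\eta^b \in Y$, and a closed curve $\gamma$ consisting of the segment $[\be_a,\be_b]$ and an arc $\gamma'$. Assume the following.
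\begin{itemize}
\item[(i)] $M_{aa} = M_{ab} = M_{bb} = 0$, and $\gamma$ is an essential loop for $M$ at $\mu = 0$.
\item[(ii)] $\eta^a_a = \eta^b_b = 1$ and $\eta^a_b = \eta^b_a = 0$. For each $r > 0$ the form of
\[ M_r = M + \mu r\bigl(\eta^a(\eta^b)^T + \eta^b(\eta^a)^T\bigr) \]
is nonpositive on $\gamma'$ for small $\mu$.
\item[(iii)] $M^+v^a = \be_a$ and $M^+v^b = \be_b$. Each fixed positive combination of $v^a,v^b$ is nonnegative for small $\mu$.
\item[(iv)] $u^TM^+u = u^TM^+\eta^a = u^TM^+\eta^b = 0$ for all $u \in \bu$.
\end{itemize}
Let $\theta = 0$ or $\theta = \sqrt\mu$, and let $\hat\bu \subset \R^{N+3}_+$ consist of the vectors
\[ \hat u = (u,\ u_a + \theta u_b,\ u_a + \theta u_b,\ u_a + u_b), \qquad u \in \bu. \]
Then there is no $k$ such that $F_{\hat\bu}$ has a lift of size $k$ for all small $\mu > 0$.
\end{lemma}

\begin{proof}
Fix $d = (s,p,q,r) \in D$ and let $\mu > 0$ be small. Put $y^a = M^+\eta^a$, $y^b = M^+\eta^b$ and $z = M(p\be_a + q\be_b)$. The vectors $v^a - M\be_a$ and $v^b - M\be_b$ are orthogonal to $Y$, which contains $\be_a,\be_b$. Hence $v^a,v^b,z$ vanish at the indices $a,b$. The pair $\bigl((y^a)^Tx,(y^b)^Tx\bigr)$ takes the values $(1,0)$, $(0,1)$, $(p,q)$ at $x = v^a,v^b,z$, respectively. Inverting $M_r$ on $Y$, we obtain
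\begin{align*}
B &:= M_r^+ = M^+ - \mu r\bigl(y^a(y^b)^T + y^b(y^a)^T\bigr) + O(\mu^2), \\
\omega &:= Bz = p\be_a + q\be_b - \mu r(qy^a + py^b) + O(\mu^2), \\
\rho &:= -z^TBz = 2\mu pqr + O(\mu^2) > 0.
\end{align*}

Add a coordinate with index $0$ and consider
\[ \tilde M = \begin{pmatrix} M_r & z \\ z^T & 0 \end{pmatrix}. \]
Its Schur complement is $\rho$, so it has range $Y \oplus \R$ and exactly two negative eigenvalues. Replace the segment $[\be_a,\be_b]$ in $\gamma$ by $[\be_a,\be_0] \cup [\be_0,\be_b]$. The form of $\tilde M$ vanishes on the two new segments, and is nonpositive on $\gamma'$ by (ii).

To find the winding number, use a negative plane of $M$ at $\mu = 0$, which remains negative for small $\mu$. At $\mu = 0$ the vertex $\be_0$ has the same image in $\R^2$ as $p\be_a + q\be_b$. So the winding number equals that of $\gamma$, and the new loop is essential for $\tilde M$. By Lemma \ref{lem:loop} the form of $\rho\tilde M^+$, which is
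\begin{equation} \label{form}
\rho\,x^TBx + (x_0 - \omega^Tx)^2,
\end{equation}
is copositive.

Define $\nu,\nu'$ by the equations $\mu s + \nu + \nu' = p$ and $\theta(\mu s + \nu) + \nu' = q$. They tend to $p-q$ and $q$, so they are positive. Substituting
\[ x_0 = \mu s\,x_{N+1} + \nu x_{N+2} + \nu'x_{N+3} \]
in \eqref{form} thus gives a matrix $A(\mu,d) \in {\cal C}^{N+3}$.

For $u \in \bu$, condition (iv) gives $M_rM^+u = MM^+u$, that is, $Bu = M^+u$. Hence $u^TBu = 0$ and $\omega^Tu = pu_a + qu_b$. The latter is also the value of $x_0$ at $\hat u$. Therefore $A(\mu,d) \in F_{\hat\bu}$.

For a positive vector $d' = (s',p',q',r')$ put
\[ x = r'(q'v^a + p'v^b) + \mu(p'\be_a + q'\be_b), \qquad x(\mu,d') = \mu^{-1}(x,s',0,0). \]
This vector is nonnegative for small $\mu$ by (iii). The expansions above give
\begin{align*}
x^TBx &= 2\mu p'q'r'(2 - rr') + O(\mu^2), \\
\omega^Tx &= \mu(1 - rr')(pp' + qq') + O(\mu^2).
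\end{align*}
At $(x,s',0,0)$ we have $x_0 = \mu ss'$, so \eqref{form} equals $\mu^2P(d \circ d') + O(\mu^3)$. Lemma \ref{lem:obstruction} completes the proof.
\end{proof}

\begin{theorem} \label{thm:lower}
Let $G$ be a linear forest on $n \geq 9$ vertices with $t \geq 3$ and $c \geq 5$. Then for every $k$ there is a collection of type $G$ whose face has no lift of size $k$. If $t \geq 4$ and $c \geq 6$, then there is a collection of type $G$ whose face has no lift.
\end{theorem}

\begin{proof}
Remove three isolated vertices. The remaining forest has $N = n-3$ vertices and at least two components. Number these vertices such that all edges have the form $\{i,i+1\}$ with $1 \leq i < N$, and put $a = N$, $b = 1$. Then $a$ and $b$ lie in different components.

With $\kappa = \cos\frac{2\pi}{N}$, define a circulant matrix by
\[ M^0_{ij} = \kappa - \cos\frac{2\pi(i-j)}{N} + (1-\kappa)\delta_{ij}. \]
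Its entries vanish if $i - j \equiv 0,\pm1$ modulo $N$, and are positive otherwise. The vectors $(\cos\frac{2\pi i}{N})_i$ and $(\sin\frac{2\pi i}{N})_i$ are eigenvectors with eigenvalue $1 - \kappa - \frac N2 < 0$. The other eigenvalues, $N\kappa + 1 - \kappa$ and $1 - \kappa$, are positive. Let $\gamma$ be the closed polygon with vertices $\be_1,\dots,\be_N$. With these two eigenvectors as $w^1,w^2$, its image is a regular $N$-gon about the origin. So $\gamma$ is an essential loop for $M^0$.

Let $\theta = \sqrt\mu$, and put
\[ M = M^0 - \theta \sum_{i < N,\ \{i,i+1\} \notin E} E_{i,i+1}, \qquad v^a = M\be_a, \qquad v^b = M\be_b. \]
For an edge $e = \{i,i+1\}$ put $u^e = M(\be_i + \be_{i+1})$. For small $\mu$ this vector vanishes on $e$ and is positive elsewhere. The same holds for a fixed positive combination of $v^a,v^b$ and the pair $\{a,b\}$. Thus (i) and (iii) of Lemma \ref{lem:main} hold.

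Let $\eta^a$ have alternating entries $\pm1$ along the component of $a$, with $\eta^a_a = 1$, and zeros elsewhere. Define $\eta^b$ likewise. Then (iv) holds. The diagonal of $M_r$ is zero. For $i < N$ its entry $(i,i+1)$ is zero if $\{i,i+1\} \in E$, and is at most $\mu r - \sqrt\mu$ otherwise. So (ii) holds too. For $\mu > 0$ the last three entries of each $\hat u^e$ are positive, and hence $\hat\bu$ is of type $G$. Lemma \ref{lem:main} gives the first claim.

If $t \geq 4$ and $c \geq 6$, choose the numbering such that $a$ is isolated, and take $\theta = 0$. A third component lies between those of $b$ and $a$, so the entries $(i,i+1)$ of $M_r$ vanish for all $i < N$, and (ii) still holds. Moreover $u^e_a > 0$ for all $e$, so $\hat\bu$ is still of type $G$. As $\hat\bu$ is now independent of $\mu$, its face has no lift.
\end{proof}

\section{Cyclic supports of length $n-3$}

For zeros which vanish on the pairs of a cycle, Lemma \ref{lem:cyclic} leaves no room for a gap. In this section we show that cyclically consecutive triples behave differently. We first build a model of low rank, in which the zeros lie over a conic and two of them occur in the wrong order. Then we raise the rank and apply Lemma \ref{lem:main}.

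Let $m \geq 28$ and $N = m+2$, with indices $1,\dots,m,a,b$. Define polynomials in $\tau,h,y$ by
\begin{align*}
\lambda_1 &= \tau^2 + 12\tau + 17 - h, & \lambda_2 &= h - 3\tau + 3, \\
\lambda_3 &= h + \tau^2 - 1, & \lambda_4 &= \tau^2 - 1 - h, \\
\lambda_5 &= 3\tau + 3 - h, & \lambda_6 &= h + 2\tau^2 - 21\tau + 37, \\
\lambda_{m-1} &= (m - 3 - \tau)(\tau + 6), & \lambda_m &= (\tau + 6)(\tau + 5), \\
\lambda_a &= (\tau - \tfrac74)(\tau - \tfrac52) + \tfrac34y, & \lambda_b &= (\tau - \tfrac52)(\tau - \tfrac{13}4) - \tfrac34y,
\end{align*}
and $\lambda_i = (\tau - i + 2)(\tau - i + 1)$ for $7 \leq i \leq m-2$. Put $\lambda(w) = \sum_i w_i\lambda_i$, and let $Y \subset \R^N$ be the hyperplane on which the coefficient of $h$ vanishes. Then $\lambda$ maps $Y$ onto the span of $\tau^2,\tau,1,y$. On this span we use the non-degenerate quadratic form
\[ \Phi(g_2\tau^2 + g_1\tau + g_0 + g_3y) = 4g_0g_2 - g_1^2 + g_3^2. \]
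It has two negative eigenvalues. Its polar form satisfies
\begin{equation} \label{polar}
\Phi\bigl((\tau - \alpha)(\tau - \beta),\,g\bigr) = 2g_2\alpha\beta + g_1(\alpha + \beta) + 2g_0.
\end{equation}

Let ${\cal J}$ consist of the pairs $\{i,i+1\}$ with $7 \leq i < m$ and of the eight triples in the table below. Put also $J_a = \{2,4,a,b\}$ and $J_b = \{4,6,a,b\}$.

\begin{lemma} \label{lem:model}
For each $J \in {\cal J} \cup \{J_a,J_b\}$ there are a vector $w \in Y$ vanishing outside $J$ and a vector $v \geq 0$ vanishing exactly on $J$ such that
\begin{equation} \label{pair}
\Phi(\lambda(w),\lambda(w')) = v^Tw' \qquad \forall\, w' \in Y.
\end{equation}
For $J_a$ and $J_b$ we may take $w = \be_a$ and $w = \be_b$, respectively.
\end{lemma}

\begin{proof}
For $J \in {\cal J}$ let $v_i$ be the value of $\lambda_i$ at a point $(\tau_0,h_0,0)$. For the triples these points are as follows.
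\[ \begin{array}{c|c|l}
J & (\tau_0,h_0) & (v_1,\dots,v_6) \\ \hline
\{m-1,m,1\} & (-6,-19) & (0,2,16,54,4,216) \\
\{m,1,2\} & (-5,-18) & (0,0,6,42,6,174) \\
\{1,2,3\} & (-4,-15) & (0,0,0,30,6,138) \\
\{2,3,4\} & (1,0) & (30,0,0,0,6,18) \\
\{3,4,5\} & (-1,0) & (6,6,0,0,0,60) \\
\{4,5,6\} & (4,15) & (66,6,30,0,0,0) \\
\{5,6,7\} & (5,18) & (84,6,42,6,0,0) \\
\{6,7,8\} & (6,17) & (108,2,52,18,4,0)
\end{array} \]
For $\{i,i+1\}$ with $i \leq m-2$ take $(i-1,3i-3)$, and for $\{m-1,m\}$ take $(-6,-20)$. At these points $v_1,\dots,v_6$ are positive. In all cases the signs of the other entries can be read off from the factorizations, and $v$ vanishes exactly on $J$. The combinations of the $\lambda_i$, $i \in J$, in which $h$ cancels form the two-dimensional space of polynomials of degree at most 2 with root $\tau_0$. So we may choose $w$ with $\lambda(w) = \frac12(\tau - \tau_0)^2$, and \eqref{pair} follows from \eqref{polar}.

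The form $\Phi$ vanishes at $\lambda_a$, at $\lambda_b$ and at $\lambda_a + \lambda_b = 2(\tau - \frac52)^2$, and hence on their span. For $w = \be_a$ put $v_a = v_b = 0$. For $i \leq m$ let $v_i$ be the result of substituting $(\frac{35}8,\frac{17}8,\frac{27}8)$ for the monomials $(\tau^2,\tau,h)$ in $2\lambda_i$. For $w = \be_b$ do the same with $(\frac{65}8,\frac{23}8,\frac{57}8)$. Then \eqref{pair} holds by \eqref{polar}. The first six entries of $v$ are
\[ (87,0,\tfrac{27}2,0,12,9) \qquad \mbox{and} \qquad (105,3,\tfrac{57}2,0,9,0), \]
respectively. For $7 \leq i \leq m$ we have $\lambda_i = ll'$, with affine functions $l,l'$ that are positive on $[\frac74,\frac{13}4]$. Then $v_i = l(\alpha)l'(\beta) + l(\beta)l'(\alpha) > 0$, where $(\alpha,\beta)$ is $(\frac74,\frac52)$ or $(\frac52,\frac{13}4)$.
\end{proof}

\begin{lemma} \label{lem:skeleton}
There are vectors $\hat u^J \in \R^{N+3}_+$, $J \in {\cal J}$, each vanishing exactly on $J$, which define a face of ${\cal C}^{N+3}$ without a lift.
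\end{lemma}

\begin{proof}
{\it The loop.} Let $\gamma \subset Y$ be the closed polygon with vertices
\begin{gather*}
\be_1 + \be_2,\ \ \be_1 + \be_3,\ \ \be_3 + \be_5,\ \ \be_3 + \be_4,\ \ \be_2 + \be_4, \\
\be_a,\ \ \be_b,\ \ \be_4 + \be_6,\ \ \be_5 + \be_6,\ \ \be_7,\ \dots,\ \be_m.
\end{gather*}
At $y = 0$, the images of these vertices under $\lambda$ are nonpositive exactly on the following arcs of the projective line:
\begin{gather*}
[-5,-4],\ [-4,-2],\ [-2,-1],\ [-1,1],\ [1,2],\ [\tfrac74,\tfrac52],\ [\tfrac52,\tfrac{13}4], \\
[3,4],\ [4,5],\ [5,6],\ \dots,\ [m-4,m-3],\ [m-3,\infty,-6],\ [-6,-5].
\end{gather*}
On a side not involving $\be_a$ or $\be_b$ the polynomials have a common real root, so $\Phi \leq 0$. On the other three sides the endpoints are $\Phi$-orthogonal by Lemma \ref{lem:model}, so again $\Phi \leq 0$.

Consider the negative plane spanned by $1 - \tau^2$ and $\tau$. With $\tau = \tan\frac\varphi2$, a non-zero real-rooted polynomial of degree at most 2 takes the form $(1 + \tau^2)(\alpha - \beta\cos(\varphi - \psi))$, where $|\alpha| \leq \beta$ and $\beta > 0$. The direction of its projection to the negative plane is given by $\psi$. The forward endpoint of the arc on which it is nonpositive is $\psi + \arccos(\alpha/\beta)$, and so has the same winding number as $\psi$. Along $\gamma$ this endpoint moves monotonically through the endpoints listed above and makes one turn. The winding number is therefore $\pm1$.

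{\it Raising the rank.} Call the sets in ${\cal J}$ and the sets $J_a$, $J_b$, $\{1,3,5\}$ {\it blocks}. Each side of $\gamma$ is supported in a block. We claim that some $Z \in {\cal S}^N$ is positive definite on $\ker\lambda$ and has zero principal submatrices on all blocks.

If not, separation gives a non-zero $S \succeq 0$ with rows in $\ker\lambda$ such that $S_{ij} = 0$ unless $i,j$ lie in a common block. Consider the rows of $S$ in the order $a,b,9,10,\dots,m,8,7,\dots,1$. If all earlier rows vanish, then by symmetry the current row is supported in one of the sets
\begin{gather*}
\{a,b,2,4\},\ \ \{b,2,4,6\},\ \ \{8,9,10\},\ \ \{1,3,4,5\},
\end{gather*}
or in a member of ${\cal J}$. For each of these sets the corresponding $\lambda_i$ are linearly independent. So the current row vanishes as well. Thus $S = 0$, and the claim is proved.

Fix a small $\varepsilon > 0$. The form $\Phi(\lambda(w)) + \varepsilon w^TZw$ on $Y$ is then non-degenerate, with exactly two negative eigenvalues. Let $M$ be the symmetric matrix with range $Y$ which represents it. The perturbation does not change the values on $\gamma$, nor, being small, the winding number. So $\gamma$ is an essential loop for $M$, and $M_{aa} = M_{ab} = M_{bb} = 0$.

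For $J,w,v$ as in Lemma \ref{lem:model} put $u^J = v + \varepsilon Zw$. This vector is nonnegative and vanishes exactly on $J$. By \eqref{pair} we have $M^+u^J = w$, and hence $(u^J)^TM^+u^J = 0$.

We now apply Lemma \ref{lem:main} with data independent of $\mu$, namely
\[ \bu = \{u^J\}_{J \in {\cal J}},\quad v^a = u^{J_a},\quad v^b = u^{J_b},\quad \eta^a = \be_a,\quad \eta^b = \be_b,\quad \theta = 0. \]
Conditions (i) and (iii) have been verified. Condition (ii) holds because no point of $\gamma'$ has both $a$ and $b$ in its support. No $J \in {\cal J}$ contains $a$ or $b$. This gives (iv), and shows that the three new entries of each $\hat u^J$ are positive.
\end{proof}

\begin{theorem} \label{thm:short}
For every $n \geq 44$ there is a collection $\bu$ of $n$ vectors in $\R^n_+$, whose supports are the $n$ circular shifts of $\{1,\dots,n-3\}$, such that $F_\bu$ has no lift.
\end{theorem}

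\begin{proof}
Write $n - 8 = 3\alpha + 4\beta$ with integers $\alpha \geq 10$, $\beta \geq 0$. Form a cyclic word of length $n$ as follows. Start with the letters $1,\dots,8$. Append $\alpha$ pieces $(*,l,l+1)$ and $\beta$ pieces $(l,l,l+1,l+2)$, where $l$ is each time the least positive integer not yet used. The last letter is $m = 8 + 2\alpha + 3\beta$.

Take the vectors $\hat u^J \in \R^{m+5}_+$ of Lemma \ref{lem:skeleton}. Replace the stars by the five indices outside $\{1,\dots,m\}$, using each at least twice. Define $\phi: \R^n \to \R^{m+5}$ by letting $\phi(x)_l$ be the sum of the $x_i$ over all positions $i$ carrying the letter $l$. It maps $\R^n_+$ onto $\R^{m+5}_+$, so $\phi^TA\phi$ is copositive if and only if $A$ is.

Let $W$ be a set of three cyclically consecutive positions, and let $J(W)$ be the set of letters which occur only in $W$. No $W$ contains two former stars, so $J(W) \subset \{1,\dots,m\}$. Inspection of the pieces shows that the sets $J(W)$ are exactly the members of ${\cal J}$. For each letter $l \notin J(W)$, divide the positive number $\hat u^{J(W)}_l$ equally among the positions outside $W$ which carry $l$. This gives a vector $u^W \geq 0$ which vanishes exactly on $W$ and satisfies $\phi(u^W) = \hat u^{J(W)}$.

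Let $\bu$ consist of the $n$ vectors $u^W$. Then $\{ A \,|\, \phi^TA\phi \in F_\bu \}$ is the face from Lemma \ref{lem:skeleton}. A lift of $F_\bu$ would give a lift of this face, which has none.
\end{proof}

\section{Conclusions}

For $n \geq 9$ we have found all patterns of distinct supports of size $n-2$ which guarantee a semi-definite lift of bounded size. The cyclic pattern of \cite{Hil} is one of many, and it stays good when about half of its zeros are suitably removed. The length of its supports, in contrast, cannot be decreased by one once $n \geq 44$. Our negative results assert the existence of bad collections of zeros, and say nothing about generic ones. The following questions remain open.
\begin{itemize}
\item Let $G$ be a linear forest with $t \geq 3$ and $c \geq 5$, and with $t = 3$ or $c = 5$. Does each individual face of type $G$ have a lift, although the sizes are unbounded?
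\item Does Theorem \ref{thm:upper} hold for $n = 7,8$ when $G$ consists of a path and three isolated vertices? Lemma \ref{lem:five} is not available there.
\item What is the least $n$ for which the conclusion of Theorem \ref{thm:short} holds?
\end{itemize}

\appendix

\section{Auxiliary results}

The following facts are standard. We include proofs in the form in which they are used.

\begin{lemma} \label{lem:planes}
If a quadratic form has exactly two negative eigenvalues, then every negative vector lies in a negative plane, and the set of negative planes is connected.
\end{lemma}

\begin{proof}
On the orthogonal complement of a negative vector the form has one negative eigenvalue, which gives the first claim. Write the form as $Q_+(x') - \|x''\|^2$, with $Q_+$ positive semi-definite and $x'' \in \R^2$. The negative planes are the graphs $x' = Lx''$ with $Q_+(Lx'') < \|x''\|^2$ for all $x'' \neq 0$. These maps $L$ form a convex set.
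\end{proof}

\begin{lemma} \label{lem:elementary}
Let $k \leq 4$. A quadratic form $Q$ is nonnegative on $\R^k_+ \times \R^l$ if and only if $Q - \sum_{i < j \leq k} \nu_{ij}x_ix_j$ is positive semi-definite for some $\nu_{ij} \geq 0$.
\end{lemma}

\begin{proof}
Sufficiency is clear. If $Q$ is nonnegative on the cone, then the diagonal block of the last $l$ variables is positive semi-definite, and its kernel is annihilated by the off-diagonal block. Completing the square writes $Q$ as a positive semi-definite form plus a copositive form in the first $k$ variables. The latter lies in ${\cal S}^k_+ + {\cal N}^k$ by \cite{Dia}.
\end{proof}

The last lemma is the factorization theorem of \cite{GPT} with semi-algebraic factors, as in \cite{Faw}, and with a parameter.

\begin{lemma} \label{lem:factor}
Let $\bu(\mu)$ depend semi-algebraically on $\mu$ in an interval, and let each $F_{\bu(\mu)}$ have a lift of size $k$. Then there are semi-algebraic ${\cal S}^k$-valued functions $\alpha,\beta$ such that $x^TAx = \|\alpha(\mu,A)\beta(\mu,x)\|^2$ for all $A \in F_{\bu(\mu)}$ and $x \geq 0$.
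\end{lemma}

\begin{proof}
Fix $\mu$ and a lift ${\cal M}$. We may assume that $y$ has $k(k+1)/2$ entries. Let $C = \{ (A,y) \,|\, {\cal M}(A,y) \succeq 0 \}$, and let $V$ be the range of ${\cal M}(A,y)$ at a relative interior point of $C$. On $\spa C$ all values of ${\cal M}$ have range in $V$, and the inequality restricted to $V$ is strictly feasible. For $x \geq 0$ the functional $x^TAx$ is nonnegative on $C$. Conic duality thus gives $Z \succeq 0$ such that $x^TAx = \tr({\cal M}(A,y)Z)$ on $C$.

The conditions on ${\cal M}$, on $y$ and on $Z$ are first order formulas over $\R$. By semi-algebraic choice we may successively take ${\cal M}$ as a semi-algebraic function of $\mu$, then $y$ as one of $(\mu,A)$, and $Z$ as one of $(\mu,x)$. Put $\alpha = {\cal M}(A,y)^{1/2}$ and $\beta = Z^{1/2}$.
\end{proof}

\end{document}
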